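# A Square Law for the Average Waiting Time of VoD Broadcasting with Client Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proactive video-on-demand (VoD) system, a server broadcasts a library to cache-equipped clients that have no uplink. The minimum worst-case waiting time of this system is known. We study the waiting time averaged over the request time, and optimize over all periodic broadcasts and all cache contents, coded or not. Videos have equal length and are watched in full, and clients have unlimited reception rate and buffer. For any popularity distribution on $M$ videos, we give an explicit lower bound and attain it within a factor of 32, using $O(\log M)$ extra streams for the whole library. We then fix the cached fraction, take equally popular videos, and let the bandwidth fall short of the zero-delay threshold by a small amount $\Delta$ per video. The minimum average waiting time is $\Theta(\Delta^2+\Delta/M)$, and its leading constant is determined within a factor of two when $1/M\ll\Delta\ll1$. Every fixed-delay scheme needs $\Omega(\Delta)$, and every uncoded scheme needs $\Omega(\Delta^{3/2})$. Coding therefore gives an unbounded gain in large libraries, even though all clients hold the same cache and the server receives no feedback.

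## I. Introduction

Periodic broadcasting serves any number of VoD clients with a fixed bandwidth, at the price of a wait before playback. Client caching shortens this wait, because a client can play a stored prefix while it collects the rest of the video.

Feng, Chen and Liu [1] asked how a proactive system should use a total bandwidth $B$ and a cache of size $C$ to minimize the average waiting time. They proposed client caching enabled greedy equal bandwidth broadcasting (CCE-GEBB), and optimized its cache and bandwidth allocation. For $M$ videos of length $L$, they found that the wait vanishes once the bandwidth reaches

$$B_0=M\ln(ML/C) \tag{1}$$

times the playback rate. Below $B_0$, the wait of CCE-GEBB grows linearly in the missing bandwidth.

The optimality proof in [1] assigns one waiting time to each video, so its average runs over videos only. A client population also averages over request times, and the wait may depend on when a request is made. We show that this freedom changes the order of the answer.

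### A. Related Work

Harmonic broadcasting [2], polyharmonic broadcasting [3] and GEBB [4] repeat each part of a video at a frequency roughly inverse to its deadline. Prefix caching was added to such protocols in [5].

The known optimality results concern the worst-case wait. Engebretsen and Sudan [6] proved the harmonic bound for arbitrary encodings through priority encoding transmission [7]. Evans and Kirkpatrick [8] treated limited reception rates. Thus coding has no advantage for the worst-case wait in the model studied here.

Protocols with fixed start points have an average wait below their maximum wait. This was exploited for segment-based schedules of a single video, for example in [9], [10]. With evenly spaced start points, the average is half the maximum. We know of no earlier characterization of the average wait over all schemes in the presence of caches.

Coded caching [11] and its asynchronous versions [12]–[14] also mix different videos. Their gain requires clients with different caches and a server that learns the requests. Neither is used here.

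### B. Motivation and Contributions

We address two questions. *Q1: What is the minimum average waiting time when every broadcast and every cache content is allowed? Q2: Can it be approached without coding?* The results hold in the model of Section II.

- **A delivery mechanism that codes across videos.** In the *rotating code*, videos take turns at being briefly unavailable. Most clients start at once, and the rest wait briefly (Proposition 1).

- **The minimum for arbitrary popularity.** An explicit allocation problem bounds every scheme from below. Its value is attained within a factor of 32 with $2+8\log_2M$ extra streams in total (Theorem 1).

- **A square law.** For equal popularity, fixed $C/(ML)$ and $B=B_0-M\Delta$ with $\Delta$ small, the minimum is $\Theta(\Delta^2+\Delta/M)$ (Theorem 2). No extra bandwidth is used in this result.

- **Coding is necessary.** In the same setting, fixed-delay schemes need $\Omega(\Delta)$ and uncoded schemes need $\Omega(\Delta^{3/2})$ (Theorem 3). At $\Delta=1/M$, they lose factors $\Omega(M)$ and $\Omega(\sqrt M)$, respectively.

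Two tools are borrowed. Lemma 1 is the sliding-window entropy argument behind [6], [7], written for windows that succeed only part of the time. Code coefficients are chosen by the usual determinant argument of network coding [15].

### C. Organization

Section II gives the model, and Section III the rotating code. Section IV states the limits on the average waiting time, and Section V evaluates them. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Server Module

The library has $M$ videos of length $L$, with request probabilities $p_1\ge\dots\ge p_M>0$. Data are measured in seconds of video. Bandwidth is measured in *streams*, that is, in multiples of the playback rate.

A scheme chooses a slot length $\sigma=L/N$. Video $i$ consists of chunks $V_{i,0},\dots,V_{i,N-1}$. All chunks are independent and uniform on $F$ bits. The integers $N$ and $F$ may be arbitrarily large.

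### B. Network Module

In slot $t\in\mathbb Z$, which is the interval $[t\sigma,(t+1)\sigma)$, the server broadcasts a function $X_t$ of the library over an error-free link. The sequence is periodic, with any period. The bandwidth limit applies in every slot:

$$H(X_t)\le BF.$$

We write $X_a^b=(X_a,\dots,X_b)$.

### C. Client Module

Each client stores a function $Z$ of the library with $H(Z)\le CF/\sigma$, where $0\le C<ML$. A common cache loses no generality. The broadcast does not depend on who listens, so the best cache content can be given to everyone.

A client arriving at real time $a$ records the broadcast from slot $t=\lceil a/\sigma\rceil$ onward. If it wants video $i$, it starts playback at the beginning of slot $s_i(t)\ge t$. It must recover each $V_{i,k}$ without error from

$$\big(Z,\ X_t^{\,s_i(t)+k-1}\big).$$

The function $s_i(t)-t$ is periodic. We may assume that $s_i$ is nondecreasing, since a client can imitate a later one.

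The client waits $\omega_i(a)=\sigma s_i(\lceil a/\sigma\rceil)-a$. For $a$ uniform over a common period, as it is under Poisson requests, define

$$G_i(v)=\Pr[\omega_i(a)\le v],\qquad w_i=\mathbb E\,\omega_i(a),\qquad W=\sum_ip_iw_i .$$

Let $W^*(B,C)$ be the least $W$ such that $(B,C,W)$ is in the closure of the set of achievable triples. A scheme is *uncoded* if $Z$ and all $X_t$ consist of plain library bits.

We use one known scheme. With a cached prefix $l$ and a fixed delay $d$, CCE-GEBB serves one video with bandwidth

$$\ln\frac{L+d}{l+d} \tag{2}$$

[1, Sec. IV-A]. In the slotted model, (2) is approached by protecting chunk $k$ with a maximum distance separable code, so that any $k+\lceil d/\sigma\rceil$ consecutive slots recover it.

## III. VoD Delivery with Coding Across Videos

### A. An Example

Take four chunks from four videos, each needed within two slots of the request. Immediate service costs two chunks per slot.

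Split chunk $c\in\mathbb Z_4$ into halves $u_c$ and $v_c$. In slot $t$, send

$$u_t,\qquad v_{t+1},\qquad v_t\oplus u_{t+1}.$$

Slots $t$ and $t+1$ together determine chunks $t$, $t+1$ and $t+2$. The fourth chunk is unavailable, and a client who wants it starts one slot later. So one quarter of the requests are deferred, and one quarter of the bandwidth is saved.

### B. The Rotating Code

The general code obtains such a saving at every position of the videos, while deferring the *same* requests at all positions.

Consider $n$ videos, and cache the first $\lceil l/\sigma\rceil$ chunks of each. Fix integers $0<E<K$ with $n$ dividing $K$. For each uncached position $k$, set

$$\nu=\lceil k/(K-E)\rceil,\qquad J=\nu K-E\ge k.$$

The $n$ chunks at this position are delivered as follows.

1. **Layout.** Arrange $\nu K$ cells in a circle. Cell $c$ belongs to video $i$ if $(i-1)K/n\le c\bmod K<iK/n$. Divide each chunk equally among the cells of its video, with $k$ field symbols per cell.

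2. **Transmission.** In slot $t$, send $J$ linear combinations of the symbols in cells $t,\dots,t+J-k$.

3. **Reception.** Cells $t,\dots,t+J-1$ are *open* at $t$, and the other $E$ cells are closed. The $k$ slots starting at $t$ determine all cells open at $t$. A client decodes each cell it needs from the first such window after its arrival.

**Proposition 1.** *Let $0<l<L$, $h>0$ and $0<\epsilon<1$, and put*

$$S=\int_l^L\frac{dx}{x\lceil x/h\rceil}. \tag{3}$$

*As $\sigma\to0$, the rotating code serves $n$ videos with cache $nl$ and constant bandwidth*

$$n\big(\ln(L/l)-\epsilon S\big).$$

*For every video, the average wait is at most*

$$\frac{h}{1-\epsilon}\Big(\frac{\epsilon^2}{2}+\frac{\epsilon}{n}\Big). \tag{4}$$

*The maximum wait is at most $\epsilon h/(1-\epsilon)$. All but a fraction $\epsilon+1/n$ of the clients start at the first slot boundary.*

*Proof.* See Appendix A. ∎

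**Remark 1.** The saving is linear in $\epsilon$. For large $n$, a fraction of order $\epsilon$ of the clients wait for a time of order $\epsilon$. This is the source of the square law.

## IV. Limits on the Average Waiting Time

### A. A Bound for Every Waiting-Time Distribution

For $x>0$, define

$$r_i(x)=\sup_{v\ge0}\frac{G_i(v)}{x+v}.$$

**Proposition 2.** *For every scheme there are $l_i\in[0,L]$ with $\sum_il_i\le C$ and*

$$B\ge\sum_i\int_{l_i}^Lr_i(x)\,dx. \tag{5}$$

*Proof.* See Appendix B. ∎

**Remark 2.** The rotating code meets this bound in the following sense. Let $l=C/M>0$. Suppose that, for every video, a fraction $1-\epsilon$ of the clients start at the first slot boundary and nobody waits longer than $D$. As $\sigma\to0$, (5) and convexity in $l_i$ give

$$\frac BM\ge\int_l^L\max\Big\{\frac{1-\epsilon}{x},\frac1{x+D}\Big\}dx .$$

Hence $B/M\ge(1-\epsilon)\ln(L/l)$, and equality requires $D\ge\epsilon L/(1-\epsilon)$. Proposition 1 with $h=L$ attains both values as $M\to\infty$.

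### B. Cache-Bandwidth Allocation for Arbitrary Popularity

Define

$$T_w(x)=x+w+\sqrt{w^2+2wx},$$

which is the larger root of $(T-x)^2=2wT$. Consider the allocation problem

$$
\begin{aligned}
\Phi(B,C)=\min_{\mathbf w,\mathbf l}\quad&\sum_ip_iw_i\\
\text{s.t.}\quad&\sum_i\int_{l_i}^L\frac{dx}{T_{w_i}(x)}\le B,\qquad\sum_il_i\le C,\\
&w_i\ge0,\qquad0\le l_i\le L .
\end{aligned} \tag{6}
$$

The integrals are elementary, since $\ln T_w+\sqrt{2w/T_w}$ is an antiderivative of $1/T_w$. For fixed $\mathbf w$, the bandwidth is convex in $\mathbf l$. It is minimized by the water-filling rule

$$l_i=\min\Big\{L,\ \big(\beta-\sqrt{2w_i\beta}\big)^+\Big\}, \tag{7}$$

where $\beta$ is chosen to fill the cache.

**Theorem 1.** *For every popularity distribution, every $B>0$ and every $0\le C<ML$,*

$$W^*(B,C)\ge\Phi(B,C)$$

*and*

$$W^*\big(B+2+8\log_2M,\ C\big)\le32\,\Phi(B,C).$$

*The upper bound is achieved by prefix caching and linear codes.*

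*Proof.* See Appendix C. ∎

**Remark 3.** Suppose the first uncached chunk of a video has repetition period $l+d$. CCE-GEBB then incurs a wait $d$. In (6), the same period corresponds to a wait

$$\frac{d^2}{2(l+d)}.$$

The two have the same order when $d\gtrsim l$. They differ by an unbounded factor when $d\ll l$.

**Remark 4.** In [1], the most popular videos receive zero delay. Problem (6) behaves differently. At $w_i=0$, the bandwidth of a partly cached video falls like $\sqrt{w_i}$, with infinite slope. So whenever $\Phi>0$, the minimizer gives a positive wait to every video that is not fully cached.

### C. Analysis Near the Zero-Delay Threshold

For the rest of this section, let $p_i=1/M$ and $0<C<ML$. Write

$$l=\frac CM,\qquad B=B_0-M\Delta>0,\qquad\gamma=1-\frac lL\Big(1+\ln\frac Ll\Big).$$

Let $h=\min\{L,4l\}$, and let $S$ be given by (3).

**Theorem 2.** *Let $0<\Delta<S$ and $\epsilon=\Delta/S$. Then*

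$$l\max\Big\{\big(\sqrt{\gamma+\Delta}-\sqrt\gamma\big)^2,\ \frac\Delta B\Big\}\le W^*(B,C)\le\frac h{1-\epsilon}\Big(\frac{\epsilon^2}2+\frac\epsilon M\Big). \tag{8}$$

*In particular, for $\Delta\le S/2$,*

$$W^*=\Theta\Big(l\Big(\Delta^2+\frac\Delta M\Big)\Big),$$

*with constants depending only on $L/l$. If $L/l$ is fixed, $\Delta\to0$ and $M\Delta\to\infty$, the ratio of the two bounds in (8) tends to a limit below $2$.*

*Proof.* See Appendix D. ∎

The term $\Delta/B$ shows that a large gain requires a large total bandwidth. A single video on a constant-rate channel still obeys a linear law.

### D. Fixed-Delay and Uncoded Delivery

**Theorem 3.** *In the setting of Section IV-C, let $\Delta>0$.*

*a) In every scheme, the maximum waits $d_i=\sup_a\omega_i(a)$ satisfy $\frac1M\sum_id_i\ge l\Delta$. In particular, CCE-GEBB has $W\ge l\Delta$ under any allocation.*

*b) There is an absolute constant $c>0$ such that every uncoded scheme has $W\ge c\,l\Delta^{3/2}$.*

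*Proof.* See Appendix E. ∎

Part a) is essentially the known worst-case bound, and is included for comparison. It shows that, for fixed $L/l$ and $\Delta\le S/2$, the rotating code is order-optimal for the maximum wait as well as the average wait. Part b) allows arbitrary schedules, arbitrary start times and arbitrary time sharing among videos.

**Remark 5.** If $p_M\ge1/(\kappa M)$, then $W\ge\frac1{\kappa M}\sum_iw_i$. The lower bounds on $W$ in Theorems 2 and 3 therefore hold after division by $\kappa$, while the upper bound is unchanged. This covers Zipf popularity with exponent $\alpha<1$, for which $\kappa=1/(1-\alpha)$ suffices.

## V. Performance Evaluation

We take the library and cache sizes of [1], namely $M=200$, $L=600$ s and $l=60$ s, with equal popularity. Then $B_0\approx460.5$. The table evaluates Theorems 2 and 3a), and involves no simulation.

| $\Delta$ | Bandwidth below $B_0$ | Any scheme, at least | Rotating code, at most | CCE-GEBB, at least |
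|---|---|---|---|---|
| 0.01 | 0.4% | 0.002 s | 0.011 s | 0.6 s |
| 0.05 | 2.2% | 0.053 s | 0.13 s | 3 s |
| 0.2 | 8.7% | 0.78 s | 1.81 s | 12 s |
| 0.5 | 21.7% | 4.1 s | 13.2 s | 30 s |

The gain is largest near the threshold. The constant in Theorem 3b) is too small to be informative at these sizes, so that separation is asymptotic.

## VI. Conclusion

Averaging over request times changes the limits of proactive VoD. For a large library with equal popularity, the minimum wait is quadratic in a small bandwidth deficit, down to a total deficit of about one stream. Reaching that order requires coding. For arbitrary popularity, problem (6) gives the minimum up to a constant factor and a logarithmic number of streams.

We have not determined the exact leading constant. Nor do we know whether the exponent $3/2$ is tight for uncoded schemes, or whether it also bounds codes confined to single videos.

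## Appendix A: Proof of Proposition 1

**Decoding.** Fix a position $k$. Treat the coefficients in one period of $\nu K$ slots as distinct indeterminates. Slots $t,\dots,t+k-1$ give $kJ$ equations in the $kJ$ symbols of the cells open at $t$. No other symbol appears in them.

Number the equations and the symbols in their natural order by $z=0,\dots,kJ-1$. Equation $z$ lies in slot $t+\lfloor z/J\rfloor$, and symbol $z$ lies in cell $t+\lfloor z/k\rfloor$. We claim that

$$0\le\lfloor z/k\rfloor-\lfloor z/J\rfloor\le J-k.$$

The left inequality follows from $k\le J$. For the right one, put $z'=kJ-1-z$. The middle expression then equals $J-k-(\lfloor z'/k\rfloor-\lfloor z'/J\rfloor)$.

Thus all diagonal entries of the coefficient matrix are indeterminates, and its determinant is a nonzero multilinear polynomial. The product over the $\nu K$ values of $t$ has degree at most $\nu K$ in each variable. Over a binary extension field with more than $\nu K$ elements, some assignment makes this product nonzero. We choose $F$ so that all subdivisions are integral.

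**Bandwidth.** The $n$ chunks contain $\nu Kk$ symbols, and each slot carries $J$ symbols. Position $k$ therefore costs

$$\frac nk\Big(1-\frac E{\nu K}\Big)$$

streams in every slot. Let $\sigma\to0$ with $(K-E)\sigma\to h$ and $E/K\to\epsilon$. The sum over $k$ tends to $n(\ln(L/l)-\epsilon S)$.

**Waiting time.** Cell $c$ is closed exactly when $t-c\in\{1,\dots,E\}$ modulo $\nu K$. Put $f(j)=E+1-j$ for $1\le j\le E$, and $f(j)=0$ otherwise. For every $\nu$, cell $c$ is open after at most $f((t-c)\bmod K)$ further slots. Hence

$$s_i(t)=t+\max_{(i-1)K/n\le c<iK/n}f\big((t-c)\bmod K\big)$$

is a valid start rule for all positions simultaneously.

Over one period of $K$ slots, $s_i(t)-t$ is bounded by $E$ on $K/n$ slots, then by $E-1,\dots,1$, and is zero on any remaining slots. Its mean is at most $E/n+E^2/(2K)$. It is nonzero on at most $K/n+E$ slots. The wait for the first slot boundary adds less than $\sigma$. Letting $\sigma\to0$ proves all three claims. ∎

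## Appendix B: Proof of Proposition 2

Below, $t$ is uniform over a period, and $\mathbb E$ averages an information quantity over $t$. Given an ordering $V_1,\dots,V_{MN}$ of the chunks, put

$$y_m=\frac1FH(V_m\mid Z,V_{<m})\in[0,1].$$

The chain rule gives $\sum_m(1-y_m)=H(Z)/F\le C/\sigma$.

**Lemma 1.** *For integers $1\le\tau_1\le\tau_2\le\cdots$,*

$$BF\ge\sum_m\frac1{\tau_m}\,\mathbb E\,I\big(X_t^{t+\tau_m-1};V_m\mid Z,V_{<m}\big).$$

*Proof.* Let $h_m(\tau)=\mathbb E\,H(X_t^{t+\tau-1}\mid Z,V_{\le m})$. By periodicity,

$$h_m(\tau+1)-h_m(\tau)=\mathbb E\,H(X_t\mid X_{t-\tau}^{t-1},Z,V_{\le m}).$$

This is nonincreasing in $\tau$, so $h_m(\tau)/\tau$ is nonincreasing too. The $m$-th term of the sum equals $(h_{m-1}(\tau_m)-h_m(\tau_m))/\tau_m$. The sum therefore telescopes to at most $h_0(\tau_1)/\tau_1\le BF$. ∎

For chunk $m=(i,k)$, let $q_m(\tau)$ be the fraction of slots $t$ with $s_i(t)+k-t\le\tau$. Choose $\tau_m\ge1$ to maximize $q_m(\tau)/\tau$, and order the chunks by $\tau_m$. Whenever the window decodes the chunk, the mutual information in Lemma 1 equals $y_mF$. Thus

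$$B\ge\sum_my_m\,\frac{q_m(\tau_m)}{\tau_m}.$$

Take $x\in(k\sigma,(k+1)\sigma)$ and $v\ge0$. Then $G_i(v)\le q_m(\tau)$ for

$$\tau=k+\lfloor v/\sigma\rfloor\le(x+v)/\sigma.$$

If $\tau=0$ and $G_i(v)>0$, the chunk is a function of $Z$, so $y_m=0$. Consequently $\sigma r_i(x)\le q_m(\tau_m)/\tau_m$ whenever $y_m>0$.

Let $y_i(x)$ equal $y_m$ on the interval occupied by chunk $m$. We obtain

$$B\ge\sum_i\int_0^Ly_i(x)r_i(x)\,dx,\qquad\sum_i\int_0^L(1-y_i(x))\,dx\le C. \tag{9}$$

Since $r_i$ is nonincreasing, (5) follows with $l_i=\int_0^L(1-y_i)$. ∎

## Appendix C: Proof of Theorem 1

**Lower bound.** Fix $i$ and $x$, and let $T=1/r_i(x)$. Then $G_i(v)\le(x+v)/T$ for all $v$. If $T>x$, this gives

$$w_i=\int_0^\infty(1-G_i(v))\,dv\ge\frac{(T-x)^2}{2T}.$$

In either case $T\le T_{w_i}(x)$. By Proposition 2, every scheme yields a feasible point of (6).

The bound passes to the closure. Indeed, $w_i\le W/p_i$ and $l_i\le L$ are bounded, and Fatou's lemma preserves the bandwidth constraint along a convergent subsequence. The same argument shows that the minimum in (6) is attained.

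**Upper bound.** Take a minimizer of (6). Round each positive $w_i$ up to a power of two, and reallocate the cache by (7). Feasibility is preserved, and the objective at most doubles.

Videos with equal $w_i$ now have equal $l_i$, and we call them a class. Moreover, $l_i$ is nonincreasing in $w_i$. Fully cached classes need no transmission.

Consider any other class, with $n$ videos and parameters $(w,l)$. Put $\epsilon=\sqrt{2w/l}$, with $\epsilon=\infty$ if $l=0$. Its bandwidth budget per video is $b=\int_l^Ldx/T_w(x)$. Since

$$\frac1x-\frac1{T_w(x)}=\frac1x\sqrt{\frac{2w}{T_w(x)}}\le\sqrt{2w}\,x^{-3/2},$$

we have, for $l>0$,

$$b\ge\ln(L/l)-2\epsilon\big(1-\sqrt{l/L}\big). \tag{10}$$

*Case 1: $\epsilon\le1/2$ and $n\epsilon\ge2$.* Use Proposition 1 with $h=4l$, and write $\Lambda=L/l$. If $\Lambda\le4$, then $S=\ln\Lambda\ge2(1-\Lambda^{-1/2})$. If $\Lambda>4$, then

$$S\ge\ln4+\int_4^\Lambda\frac{4\,du}{u(u+4)}=\ln8-\ln\Big(1+\frac4\Lambda\Big)\ge2-\frac4\Lambda\ge2\big(1-\Lambda^{-1/2}\big).$$

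By (10), the code fits the budget. By (4), its average wait is at most $8w(1+2/(n\epsilon))\le16w$.

*Case 2: $\epsilon>1/2$.* Use CCE-GEBB with delay $12w$. Rescale time so that $w=1$, and hence $l<8$. By (2), we must show that

$$\psi(L)=\int_l^L\Big(\frac1{T_1(x)}-\frac1{x+12}\Big)dx\ge0.$$

Since $T_1(x)-x$ increases, the integrand changes sign at most once, from positive to negative. It is enough to show $\psi(\infty)\ge0$.

Put $T=T_1(l)$ and $z=\sqrt{2/T}\le1$, so that $l=T(1-z)$. The antiderivative given after (6) yields

$$\psi(\infty)=\ln(l+12)-\ln T-z.$$

This is nonnegative exactly when $T(e^z-1+z)\le12$. From $l<8$ we get $T<9+\sqrt{17}$, so $1/z<2.57$. Therefore

$$T(e^z-1+z)=\frac4z+\frac{2(e^z-1-z)}{z^2}\le\frac4z+2(e-2)<12.$$

*Case 3: $\epsilon\le1/2$ and $n\epsilon<2$.* Serve the class with zero delay. By (10), this exceeds its total budget by at most $2n\epsilon<4$.

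Classes with $\epsilon\le1/M$ together exceed their budgets by at most $2$. Distinct positive values of $\epsilon$ differ by a factor of at least $\sqrt2$. So at most $2\log_2M$ classes have $1/M<\epsilon\le1/2$. The total excess is at most $2+8\log_2M$.

Every video now waits at most 16 times its rounded target. This gives $W\le32\Phi$. ∎

## Appendix D: Proof of Theorem 2

The upper bound is Proposition 1 with $n=M$.

For the lower bounds, put $\phi(x)=1/\max\{x,l\}$. Then $\int_0^L\phi=1+\ln(L/l)$. For $y\in[0,1]$ and $r\ge0$,

$$yr\ge\phi-(\phi-r)^+-\frac{1-y}l.$$

Inserting this in (9) gives

$$M\Delta\le\sum_i\int_0^L\big(\phi(x)-r_i(x)\big)^+dx. \tag{11}$$

With $l$ held fixed, a larger cache $C'$ only adds $(C'-C)/l$ to the right side. The same is true of the second argument below. Both resulting bounds therefore pass to the closure.

**The quadratic bound.** For $x<l$, take $v=l-x$ in the definition of $r_i$. These positions contribute at most

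$$\frac1l\int_0^l(1-G_i(v))\,dv\le\frac{w_i}l$$

to the $i$-th integral in (11).

For $x>l$ and any $v\ge0$,

$$\frac1x-r_i(x)\le\frac{1-G_i(v)}x+\frac v{x^2}.$$

Choose $v=v_0\ln(x/l)$ and integrate over $[l,L]$. The result is at most $w_i/v_0+\gamma v_0/l$. Optimizing $v_0$ and applying Jensen's inequality over the videos gives

$$\Delta\le2\sqrt{\gamma W/l}+W/l.$$

This is equivalent to $W\ge l(\sqrt{\gamma+\Delta}-\sqrt\gamma)^2$.

**The linear bound.** Let $s(t)=\max_is_i(t)$, and define $t(u)=\max\{t:s(t)\le u\}$. Count the pairs $(t,u)$ with $t\le u<s(t)$ over one period in two ways. This gives

$$\mathbb E[u-t(u)]=\mathbb E[s(t)-t]\le\frac1\sigma\sum_iw_i .$$

Order the chunks by their positions $k_m$, and put

$$e_m=\frac1F\,\mathbb E\,H\big(V_m\mid X_u^{u+k_m-1},Z,V_{<m}\big)\le y_m.$$

A client whose first slot is $t(u)$ starts any video by slot $u$. So the earlier slots $X_{t(u)}^{u-1}$ remove all the uncertainty counted in $e_m$. Hence

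$$e_m=\frac1F\,\mathbb E\,I\big(V_m;X_{t(u)}^{u-1}\mid X_u^{u+k_m-1},Z,V_{<m}\big).$$

The conditioning for index $m+1$ contains both $V_m$ and the conditioning for index $m$. These mutual informations therefore sum to at most $H(X_{t(u)}^{u-1})$, and

$$\sum_me_m\le\frac B\sigma\sum_iw_i.$$

Apply Lemma 1 with $\tau_m=\max\{k_m,1\}$. When $k_m=0$, we have $e_m=y_m$. Otherwise $1/\tau_m\ge\sigma\phi(k_m\sigma)$. Thus

$$
\begin{aligned}
B&\ge\sum_m\sigma\phi(k_m\sigma)(y_m-e_m)\\
&\ge M\int_0^L\phi-\frac\sigma l\sum_m(1-y_m+e_m)\\
&\ge B_0-\frac Bl\sum_iw_i .
\end{aligned}
$$

This proves $W\ge l\Delta/B$. The order statement follows from (8) and $B\le M\ln(L/l)$.

**The limiting ratio.** The ratio of the bounds tends to $2h\gamma/(lS^2)$. Write $\Lambda=L/l$.

For $\Lambda\le4$, the limit equals $2(\Lambda-1-\ln\Lambda)/\ln^2\Lambda$. This increases with $\Lambda$ and is below $1.7$ at $\Lambda=4$.

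For $\Lambda>4$, we need $S^2>4\gamma$. Both sides increase with $\Lambda$, so the following checks suffice.

| Range of $\Lambda$ | 4–5 | 5–6 | 6–8 | 8–14 | 14–24 | above 24 |
|---|---|---|---|---|---|---|
| $S^2$ at the left end exceeds | 1.92 | 2.24 | 2.52 | 3.00 | 3.63 | 4.05 |
| $4\gamma$ on the range is below | 1.915 | 2.14 | 2.47 | 2.97 | 3.31 | 4 |

∎

## Appendix E: Proof of Theorem 3

For part a), note that $r_i(x)\ge1/(x+d_i)\ge\phi(x+d_i)$. The $i$-th integral in (11) is then at most

$$\int_0^L\big(\phi(x)-\phi(x+d_i)\big)dx\le d_i/l.$$

For part b), identify each transmission with the starting time of its slot. An uncached bit at position $x$ of video $i$ must be sent in every window

$$[a,\ a+\omega_i(a)+x).$$

Let $\rho_i(x)$ be the infimum of the densities of periodic sets that meet all these windows. It is nonincreasing in $x$. Counting transmitted bits gives (9), and hence (11), with $\rho_i$ in place of $r_i$.

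The next lemma limits how often such a schedule can benefit from the waiting clients.

**Lemma 2.** *Let $\omega\ge0$ be bounded and periodic with mean $w>0$, and let $a+\omega(a)$ be nondecreasing. Define $\rho$ as above. There is an absolute constant $c_0$ such that, for every $Y>0$,*

$$\int_Y^{2Y}\Big(\frac1x-\rho(x)\Big)^+dx\le c_0\Big(\frac wY\Big)^{2/3}.$$

*Proof.* Rescale time so that $Y=1$. For $x\in[1,2]$, define

$$a_0=0,\qquad a_{k+1}=a_k+\omega(a_k)+x.$$

The windows $[a_k,a_{k+1})$ are disjoint, and each needs a transmission. For a large horizon $U$, put

$$g(x)=\sum_{a_k<U}\omega(a_k),\qquad\bar g=\int_1^2g(x)\,dx.$$

At least $(U-g(x))/x$ windows start before $U$. Therefore $1/x-\rho(x)\le\liminf_{U\to\infty}g(x)/U$. By Fatou's lemma, it suffices to prove

$$\bar g\le c_0Uw^{2/3}+O(1),$$

where $O(1)$ denotes a quantity bounded as $U\to\infty$.

*Step 1: separating the scales.* Put $\delta=w^{2/3}$. Terms with $\omega(a_k)<\delta$ contribute at most $(U+1)\delta$ to $g(x)$.

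For each of the finitely many scales $\ell=2^j\delta\le\sup\omega$, $j\ge0$, call $a_k<U$ an *$\ell$-visit* if $\ell\le\omega(a_k)<2\ell$. Divide time into bins of length $\ell$. Mark a bin if it contains some $a\in[0,U)$ with $\ell\le\omega(a)<2\ell$, and let $N_\ell$ be the number of marked bins.

For such a point $a$, monotonicity gives $\omega\ge\ell/2$ on $[a,a+\ell/2)$. Choose one such interval for each marked bin. These intervals cover any point at most twice. Summing over the scales gives

$$\sum_\ell N_\ell\ell^2\le4\int_0^{U+O(1)}\sum_{\ell\le2\omega(a)}\ell\;da\le16Uw+O(1). \tag{12}$$

*Step 2: counting visits at one scale.* Put $\theta=8\ell^2/\delta\ge8\ell$. Divide the marked bins, in order, into batches of $\lceil\theta^{-1/2}\rceil$ bins. There are at most $1+N_\ell\sqrt\theta$ batches. There are at most $N_\ell/(2\sqrt\theta)$ pairs of bins in a common batch, and none if $\theta\ge1$.

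For fixed $x$, no bin receives two $\ell$-visits. Each $\ell$-visit is either the first in its batch, or follows another one in that batch. In the second case, write the two consecutive $\ell$-visits as

$$a_{k+j}-a_k=jx+e,\qquad e=\sum_{k\le k'<k+j}\omega(a_{k'}).$$

The index ranges for different pairs are disjoint. So at most $g(x)/\theta$ pairs have $e\ge\theta$.

Suppose instead that $e<\theta$. If the left ends of the two bins differ by $D$, then $|jx-D|<2\theta$. For a fixed pair of bins, the set of $x\in[1,2]$ satisfying this for some $j\ge1$ has measure at most

$$\sum_{\substack{j\ge1\\(D-2)/2<j<D+2}}\frac{4\theta}j\le16\theta.$$

Here we used $\theta<1$, and the fact that the displayed range has harmonic sum at most $4$.

Thus the number of $\ell$-visits, integrated over $x\in[1,2]$, is at most

$$1+9N_\ell\sqrt\theta+\bar g/\theta.$$

*Step 3: summing the scales.* Each $\ell$-visit contributes less than $2\ell$ to $g$. Also $\sum_\ell2\ell/\theta\le1/2$. Hence

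$$\bar g\le U\delta+\frac{18\sqrt8}{\sqrt\delta}\sum_\ell N_\ell\ell^2+\frac{\bar g}2+O(1).$$

By (12) and $\delta=w^{2/3}$, the required bound follows. ∎

Apply Lemma 2 with $Y=l/2,\ l,\ 2l,\dots$, and use $\phi(x)\le1/x$. The bounds form a geometric series, so

$$\int_{l/2}^\infty(\phi-\rho_i)^+\le c_1(w_i/l)^{2/3}$$

for an absolute constant $c_1$.

On $(0,l)$, the function $\phi$ is constant and $\rho_i$ is nonincreasing. The integral over $(0,l/2)$ is therefore at most the integral over $(l/2,l)$. Inequality (11) and Jensen's inequality now give

$$\Delta\le\frac{2c_1}M\sum_i\Big(\frac{w_i}l\Big)^{2/3}\le2c_1\Big(\frac Wl\Big)^{2/3}.$$

This proves part b). ∎
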